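# A Dichotomy for Black-Box Conditional Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-learning selects meta-parameters separately for each target task. An attractive way to do this is to keep an existing meta-learner and change only the data it is trained on. We determine what this approach can achieve for every bounded loss with finitely many labels. Call a loss *balanced* if some fully supported label distribution makes all predictions equally good. For balanced losses, such as the classification error, one call to the meta-learner on reweighted and partly relabelled tasks attains excess risk $N^{-1/4}$ from $N$ tasks under a kernel regularity assumption. For every other nontrivial loss, including least squares and cross-entropy, the optimal rate is $1/\sqrt{\log N}$, even with many adaptive calls on fabricated data. More generally, for every convex symmetric regularity class, a single call on reweighted tasks is optimal up to constants. Assuming one-way functions, the obstruction persists when the code of the meta-learner is available.

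## 1 Introduction

Meta-learning algorithms such as MAML [2] learn one meta-parameter for a whole distribution of tasks. When the tasks are heterogeneous, it is better to let this parameter depend on the target task. Guarantees for such *conditional* methods are available for particular convex models [3, 4].

Wang, Demiris and Ciliberto [1] proposed a general recipe, called TASML. It weighs past tasks by their relevance to the target and passes the weighted objective to an existing meta-learner. Using structured prediction [5], they derived an excess risk bound of order $N^{-1/4}$. Similar recipes appear in weighted meta-learning [6], contextual optimization [7] and test-time training on retrieved data [8].

There is a gap between the guarantee and the recipe. The weights in the analysis of [1] come from kernel ridge regression and can be negative. A meta-learner, however, is designed to minimize an average loss over a distribution of tasks. The implementation in [1] keeps only the largest weights, and the methods in [6, 7, 8] mainly use nonnegative ones. This leaves open whether an arbitrary meta-learner can be made conditional at a polynomial rate.

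We answer this question for all *black-box reductions*. These may call the meta-learner adaptively, invent inputs and labels, and evaluate the resulting models anywhere. The answer depends on one property of the loss. Either negative weights can be simulated exactly by relabelling, or nothing a reduction does improves on nonnegative reweighting by more than a constant factor.

The closest results concern narrower classes of procedures or different problems. Cai et al. [6] give upper bounds for task weights in the simplex. Chen and Feng [9] prove a minimax limit for label-preserving, nonnegatively weighted SVMs in a transfer problem where reversing labels helps. It is classical that a new high-dimensional point tends to lie outside the convex hull of a sample [10], but this says nothing about reductions that alter the data. Okoroafor [11] proves a lower bound for multicalibration by planting functions that an ERM oracle never reveals, and our construction is of the same general kind. To our knowledge, no earlier work classifies losses by whether they permit black-box conditioning.

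This paper contributes: *i)* a characterization, up to constants, of black-box conditioning for each loss, regularity class and distribution of task signatures; *ii)* the optimal rates $N^{-1/4}$ and $1/\sqrt{\log N}$ in the kernel setting; *iii)* single-call algorithms attaining both; and *iv)* a cryptographic separation between conditional and unconditional meta-learning.

## 2 Background and Notation

**Meta-learning.** Labels lie in a finite set $\mathcal Y$ and predictions in a compact metric space $\mathcal A$. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous. We exclude the trivial case in which one prediction minimizes $\ell(\cdot,y)$ for all $y$. We extend $\ell$ linearly to finitely supported signed measures in either argument.

An *episode* $z=(D^{tr},D^{val})$ is generated by drawing a task from a meta-distribution, and then $m$ training and $m'$ validation points i.i.d. from that task. A *model* is an inner algorithm $\mathrm{Alg}(\theta,D):\mathcal X\to\mathcal A$ with meta-parameter $\theta\in\Theta$. Its loss on an episode is
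$$\Delta(\theta,z)=\frac1{|D^{val}|}\sum_{(x,y)\in D^{val}}\ell\big(\mathrm{Alg}(\theta,D^{tr})(x),y\big).$$
We assume that suprema over $\Theta$ are measurable and that empirical minima are attained.

**Conditional meta-learning.** We observe independent episodes $S=(z_i)_{i=1}^N$ and the training set $D$ of a new task. Let
$$L(\theta|D)=\mathbb E[\Delta(\theta,z)\mid D^{tr}=D],\qquad \mathcal E^*=\mathbb E\inf_\theta L(\theta|D).$$
The *excess risk* of a rule $\hat\theta=\hat\theta(S,D)$ is $\mathbb E L(\hat\theta|D)-\mathcal E^*$. TASML minimizes
$$J_\alpha(\theta)=\sum_{i=1}^N\alpha_i\,\Delta(\theta,z_i)\tag{1}$$
with weights that depend on $D$. It compares datasets through their *signature* $t(D)$, the mean of a feature map over the inputs of $D$, using the kernel
$$k(D,D')=\exp\big(-\|t(D)-t(D')\|^2/\sigma^2\big).\tag{2}$$
Below, $c$ and $C$ denote positive constants that depend only on $\ell$, $m$, $m'$ and $\sigma$.

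**Assumptions.** The first assumption makes unconditional meta-learning possible at rate $\sqrt{V/N}$, where $V\ge1$.

**Assumption 1 (Capacity).** For all episodes $z_1,\dots,z_n$ and all $\alpha\in\mathbb R^n$, with independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_\theta\sum_i\epsilon_i\alpha_i\Delta(\theta,z_i)\le\sqrt V\|\alpha\|_2.$$

By Massart's lemma [12], this holds if the model has at most $e^V$ distinct behaviours. It also holds if $\Delta(\theta,z)=\langle\psi(\theta),\Psi(z)\rangle$ in a Hilbert space, with $\|\psi\|\le1$ and $\|\Psi\|\le\sqrt V$.

We use two forms of regularity. In both, $L_0$ is an arbitrary bounded function, and the identity is required for all $\theta$, outside a null set of $D$.

**Assumption 2 (General regularity).** The signature $t(D)$ has law $P$, and $L(\theta|D)=L_0(D)+f_\theta(t(D))$ with $f_\theta\in\mathcal F$. Here $P$ is supported on $T<\infty$ points, and $\mathcal F=-\mathcal F$ is a nonempty closed convex set of functions from this support to $[-1,1]$.

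**Assumption 3 (Kernel regularity).** For a kernel with $k(D,D)\le1$ and feature map $\phi(D)=k(D,\cdot)$,
$$L(\theta|D)=L_0(D)+\langle\psi(\theta),G\phi(D)\rangle,\qquad\|\psi(\theta)\|\le1,\quad\|G\|_{\mathrm{HS}}\le B.$$

Assumption 3 is the well-specified condition of [1, 5], written for the objective (1). The proof in [1] instead factorizes $\Delta$ as $\langle\psi(\theta,D^{tr}),\Psi(D^{val})\rangle$. Our kernel upper bounds hold in that version too, with the same proofs, after replacing $z_i$ by $(D,D_i^{val})$.

## 3 Black-Box Conditional Meta-Learning

We give the reduction an ideal unconditional meta-learner.

**Definition 1.** A *training call* submits any finite list of episodes, real or fabricated, with nonnegative weights. It returns an exact minimizer of the weighted loss over $\Theta$, under a tie-breaking rule that is part of the model.

A *$Q$-call reduction* is a randomized procedure that receives $S$ and $D$, makes at most $Q$ adaptive training calls, and evaluates $\mathrm{Alg}$ at finitely many arguments of its choice. It knows $\ell$, $\Theta$ and the parameters of the assumptions ($V$, together with $P,\mathcal F$ or with $k,B$). Its running time is unrestricted.

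A *proper* reduction outputs $\hat\theta\in\Theta$. An *improper* reduction also receives the input $x$ of a fresh point $(x,y)$ from the target task. It outputs any $\hat a\in\mathcal A$, and its excess risk is $\mathbb E\ell(\hat a,y)-\mathcal E^*$.

For the black-box lower bounds we take $\Theta=[0,1]$. Inputs are pairs $(t,\xi)$, where the feature $t$ lies in the unit ball of $\ell_2$ and $\xi\in[0,1]$. All their inner algorithms are deterministic.

### 3.1 Balanced Losses

**Definition 2.** The loss is *balanced* if there is a fully supported distribution $\pi$ on $\mathcal Y$ such that $\ell(a,\pi)$ does not depend on $a$.

The multiclass 0–1 loss, the Hamming loss and the Kendall distance on rankings are balanced, with $\pi$ uniform. A convex loss can be balanced only if it is affine, because a positive combination of convex functions is constant only when each of them is affine. Thus least squares is unbalanced. So is cross-entropy, on probabilities bounded away from zero.

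### 3.2 Theoretical Properties

Define a two-sided and a one-sided modulus:
$$\omega_\pm(t)=\max\big\{f(t):f\in\mathcal F,\ \mathbb E_Pf^2\le V/N\big\},$$
$$\omega_+(t)=\max\big\{f(t):f\in\mathcal F,\ \mathbb E_P\max(f,0)^2\le V/N\big\}.$$
Put $\omega_\ell=\omega_\pm$ if $\ell$ is balanced, and $\omega_\ell=\omega_+$ otherwise.

**Theorem 1 (Reweighting is an optimal reduction).** *Consider the problems satisfying Assumptions 1 and 2.*

*(a) A proper one-call reduction has excess risk at most $4\,\mathbb E_P\omega_\ell$ on all of them. It minimizes (1), with nonnegative weights when $\ell$ is unbalanced.*

*(b) If $V\ge C\log(2NQT)$, every proper $Q$-call reduction has excess risk at least $c\,\mathbb E_P\omega_\ell$ on one of them.*

The constants do not depend on $P$ or $\mathcal F$. The numbers of calls, tasks and distinct signatures may all be exponential in the capacity $V$.

The two moduli can be far apart. Let $\mathcal F$ consist of the functions $\frac12(b+\langle v,t\rangle)$ on the unit ball of $\mathbb R^d$, with $|b|,\|v\|\le1$. Expanding in an orthonormal basis of their span in $L_2(P)$ gives $\mathbb E_P\omega_\pm\le\sqrt{(d+1)V/N}$. Now let $P$ be uniform on $T\ge N/V$ unit vectors with pairwise inner products at most $1/2$. The function $\frac12(\langle u,t\rangle-\frac12)$ shows that $\omega_+(u)\ge1/4$ at every atom $u$, and $T$ can be exponential in $d$.

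In the kernel setting we obtain the exact order, with no knowledge of the distribution and with improper reductions allowed.

**Theorem 2 (Dichotomy of learning rates).** *Let $B\ge1$ and $N\ge2V$, and set*
$$R_\ell=\begin{cases}\min\{1,\ \sqrt B\,(V/N)^{1/4}\}&\text{if $\ell$ is balanced},\\[2pt] \min\{1,\ B/\sqrt{\log(N/V)}\}&\text{otherwise}.\end{cases}$$
*Consider the problems satisfying Assumptions 1 and 3.*

*(a) For every kernel, a proper one-call reduction has excess risk at most $22R_\ell$ on all of them.*

*(b) For the kernel (2), if $V\ge C\log(2NQ)$, every $Q$-call reduction, proper or improper, has excess risk at least $cR_\ell$ on one of them.*

In this regime, a small excess risk $\varepsilon$ costs $\Theta(VB^2/\varepsilon^4)$ tasks for balanced losses and $V\exp(\Theta(B^2/\varepsilon^2))$ tasks for all others. The hard problems in the second case need only $O(\log N)$ feature dimensions.

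**Remark 1 (Connection with TASML).** Appendix A shows that directly minimizing the signed objective attains the balanced rates for *every* loss. The exponential gap is therefore the price of reusing an unconditional meta-learner. The practical objective in [1] keeps the top $M$ weights and adds the episode $(D,D)$. When the retained weights are nonnegative, minimizing it is a one-call reduction. With least squares or cross-entropy, it then has no dimension-free polynomial rate under our assumptions, whatever $M$ is.

Access to the model's code does not remove the obstruction in general. In the next result the inner algorithm is randomized, and $\Delta$ denotes its expected loss.

**Theorem 3 (Computational separation).** *Let $\mathcal A$ be finite, and let $\ell$ be rational-valued and unbalanced. If one-way functions exist, there is an explicit family of polynomial-time models, indexed by $n$, with the following properties.*

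*(a) Assumption 1 holds with $V\le C$, and training calls can be answered exactly in polynomial time.*

*(b) No polynomial-time randomized algorithm outputs $\hat\theta$ with excess risk at most $c/n$, for all large $n$, on all meta-distributions satisfying Assumption 3 with the kernel (2) and $B=1$.*

Statistically, $O(n^4)$ tasks suffice for this accuracy. For balanced losses no such family exists, because the reduction in the next section is efficient.

## 4 Optimal Algorithms with a Single Call

**Negative weights by relabelling.** Let $\ell$ be balanced. Put $\pi_0=\min_y\pi(y)$ and $\kappa=(1-\pi_0)/\pi_0$. For each label $y$, the measure $\pi_y=(\pi-\pi_0\delta_y)/(1-\pi_0)$ is a probability distribution, and
$$\kappa\,\ell(a,\pi_y)=\ell(a,\pi)/\pi_0-\ell(a,y).\tag{3}$$
The first term on the right is constant. Hence an episode of weight $\alpha_i<0$ can be given weight $\kappa|\alpha_i|$ instead, once each validation label $y$ is replaced by the mixture $\pi_y$. The mixture is a list of $m'|\mathcal Y|$ weighted one-point episodes. The objective (1) changes only by a constant.

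For the 0–1 loss, $\pi_y$ is a uniformly random wrong label. In that case (3) is familiar from learning with complementary labels [13].

**Nonnegative weights by a noisy softmax.** For unbalanced losses we use a softmax of kernel similarities, perturbed by a Gaussian process. Its analysis adapts the Gaussian-channel proof, due to El Alaoui and Montanari [15], of Eldan's decomposition theorem [14].

> **Algorithm 1.** Let $\mathbf K_{ij}=k(D_i^{tr},D_j^{tr})$ and $v_i=k(D_i^{tr},D)$.
>
> 1. If $\ell$ is balanced, set $\alpha=(\mathbf K+\lambda I)^{-1}v$ with $\lambda=\sqrt{NV}/B$. Relabel the episodes of negative weight using (3).
> 2. Otherwise, put $\beta=\frac18\log(N/V)$ and draw $g\sim\mathcal N(0,\mathbf K)$. Set
> $$\alpha_i\propto\exp\big(\beta v_i-\tfrac\beta2\mathbf K_{ii}+\sqrt\beta\,g_i\big),\qquad\textstyle\sum_i\alpha_i=1.$$
> 3. Make one training call and return its answer.

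**Approximate meta-learners.** Exact minimization is not needed. Suppose a meta-learner has expected excess loss $\varepsilon(M)$ when given $M$ i.i.d. episodes from any finitely supported distribution. Run it on samples from the weighted list, whose total weight we call $Z$. By (4) below, the excess risk bound grows by at most $Z\varepsilon(M)$.

In Step 1, $Z\le\frac\kappa2\sqrt B(N/V)^{1/4}$, and in Step 2, $Z=1$. If $\varepsilon(M)=O(\sqrt{V/M})$, the optimal rates are therefore kept with $M=N$ and $M=\lceil V\log(N/V)\rceil$ episodes, respectively.

## 5 Conclusion and Future Works

Under kernel regularity, every meta-learner can be made conditional at a polynomial rate precisely when its loss is balanced. For all other losses, nonnegative task reweighting is already optimal among black-box methods, and its rate is logarithmic.

The lower bounds are worst-case over models, and do not say that reweighting fails for a given architecture. It would be useful to know which structural conditions on a model restore polynomial rates. We have also not optimized the dependence on the episode sizes $m$ and $m'$.

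# Supplementary Material

- Appendix A proves the upper bounds.
- Appendix B proves the black-box lower bounds.
- Appendix C proves Theorem 3.

## A Upper Bounds

Write $\operatorname{osc}F=\sup_\theta F-\inf_\theta F$. If $\hat\theta$ minimizes $J_\alpha$ up to an error $\varepsilon$, then
$$L(\hat\theta|D)-\inf_\theta L(\theta|D)\le\varepsilon+\operatorname{osc}\big(J_\alpha-L(\cdot|D)\big).\tag{4}$$
If the pairs $(\alpha_i,z_i)$ are independent, symmetrizing both suprema and using Assumption 1 gives
$$\mathbb E\operatorname{osc}(J_\alpha-\mathbb EJ_\alpha)\le4\sqrt V\,\mathbb E\|\alpha\|_2.\tag{5}$$

### A.1 Proof of Theorem 1(a)

We use the duality of optimal recovery [16]. Norms and inner products are those of $L_2(P)$, and $r=\sqrt{V/N}$. Let $\mathcal W$ be the cone of all functions if $\ell$ is balanced, and of nonnegative functions otherwise. The constraint defining $\omega_\ell$ is then
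$$\max_{w\in\mathcal W,\ \|w\|\le1}\langle w,f\rangle\le r.$$
Fix $D$ and $t=t(D)$. Since $f=0$ is strictly feasible, Lagrange duality and the minimax theorem give a multiplier $\eta\ge0$ with
$$\omega_\ell(t)=\eta r+\min_{w\in\mathcal W,\ \|w\|\le\eta}\ \max_{f\in\mathcal F}\big(f(t)-\langle w,f\rangle\big).$$
By symmetry of $\mathcal F$, a minimizer $w$ satisfies $b+r\|w\|\le\omega_\ell(t)$, where $b=\max_f|f(t)-\langle w,f\rangle|$.

Take $\alpha_i=w(t(D_i^{tr}))/N$. One call minimizes $J_\alpha$, using (3) in the balanced case. Given $D$, the mean of $J_\alpha(\theta)$ is $\langle w,f_\theta\rangle$ plus a constant, and $\mathbb E\|\alpha\|_2\le\|w\|/\sqrt N$. By (4) and (5), the conditional excess risk is at most $2b+4r\|w\|\le4\omega_\ell(t)$. ∎

### A.2 Proof of Theorem 2(a)

Put $\phi_0=\phi(D)$ and $\phi_i=\phi(D_i^{tr})$. Condition on all training sets and on the weights. By (4), (5) and Assumption 3, the conditional excess risk is at most
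$$2\Big\|G\Big(\phi_0-\sum_i\alpha_i\phi_i\Big)\Big\|+4\sqrt V\|\alpha\|_2.\tag{6}$$
It is also at most 1.

**Signed weights.** We follow the leave-one-out argument of [17]. We may assume $\lambda\ge1$, since otherwise $R_\ell=1$. Let $\Sigma=\sum_{i\ge1}\phi_i\otimes\phi_i$ and $\Sigma'=\Sigma+\phi_0\otimes\phi_0$. Since $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$,
$$\|\alpha\|_2^2=\langle\phi_0,(\Sigma+\lambda)^{-2}\Sigma\phi_0\rangle\le1/(4\lambda).$$
This also gives the bound on $Z\le\kappa\sqrt N\|\alpha\|_2$ used in Section 4. By the Sherman–Morrison formula,
$$\phi_0-\sum_i\alpha_i\phi_i=\lambda(\Sigma+\lambda)^{-1}\phi_0=\lambda(1+s_0)(\Sigma'+\lambda)^{-1}\phi_0,$$
where $s_0=\langle\phi_0,(\Sigma+\lambda)^{-1}\phi_0\rangle\le1$. Exchangeability of $\phi_0,\dots,\phi_N$ gives
$$\mathbb E\Big\|G\Big(\phi_0-\sum_i\alpha_i\phi_i\Big)\Big\|^2\le\frac{4\lambda^2}{N+1}\,\mathbb E\operatorname{tr}\big(G(\Sigma'+\lambda)^{-2}\Sigma'G^*\big)\le\frac{\lambda B^2}N.$$
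So (6) has mean at most $2B\sqrt{\lambda/N}+2\sqrt{V/\lambda}=4\sqrt B(V/N)^{1/4}$.

**Nonnegative weights.** By exchangeability, we may fix $\phi_0,\dots,\phi_N$ and let the target be a uniformly random index $I$, with the others forming $S$. Let $W$ be a standard Gaussian vector in their span, and put $Y=\phi_I+W/\sqrt\beta$. The posterior of $I$ is
$$p_j=\Pr(I=j\mid Y)\propto\exp\big(\beta\langle\phi_I,\phi_j\rangle-\tfrac\beta2\|\phi_j\|^2+\sqrt\beta\langle W,\phi_j\rangle\big).$$
Thus the weights of Step 2 can be realized as $\alpha_j=p_j/(1-p_I)$ for $j\ne I$.

The posterior mean estimates $G\phi_I$ at least as well as $GY$ does, so
$$\mathbb E\Big\|G\Big(\phi_I-\sum_jp_j\phi_j\Big)\Big\|^2\le\mathbb E\|GW\|^2/\beta\le B^2/\beta.$$
Next, $p_I=1/\sum_je^{X_j}$, where $X_j=\sqrt\beta\langle W,\phi_j-\phi_I\rangle-\frac\beta2\|\phi_j-\phi_I\|^2$. We have $\mathbb Ee^{-X_j}\le e^{4\beta}$. The inequality between harmonic and arithmetic means gives
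$$\mathbb E\|p\|_2^2=\mathbb Ep_I\le\frac1{(N+1)^2}\sum_j\mathbb Ee^{-X_j}\le\frac{e^{4\beta}}N=\frac1{\sqrt{NV}}.$$
Finally, $\phi_I-\sum_jp_j\phi_j=(1-p_I)(\phi_I-\sum_{j\ne I}\alpha_j\phi_j)$. Use (6) when $p_I\le1/2$, and the bound 1 otherwise. The excess risk is at most
$$\frac{4B}{\sqrt\beta}+8\Big(\frac VN\Big)^{1/4}+\frac2{\sqrt{NV}}\le\frac{22B}{\sqrt{\log(N/V)}},$$
where we used $\log x\le\sqrt x$ and $B,V\ge1$. ∎

## B Lower Bounds

We hide a good meta-parameter for each task, called a *specialist*, among many random *decoys*. For unbalanced losses, a specialist can be made worse than the decoys on other tasks in a way that no relabelling turns into an advantage. This is why $\omega_+$ constrains only the positive part of $f$.

### B.1 An Alternative for Losses

Fix a minimizer $b(y)$ of $\ell(\cdot,y)$ for each $y$.

**Lemma 1.** *There are a fully supported $\pi$, a finite set $A\subset\mathcal A$ containing all $b(y)$, and signed measures $h_y$ on $A$ of total mass zero, such that $\sum_y\pi(y)\ell(h_y,y)=1$. Moreover:*

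- *if $\ell$ is balanced, $\pi$ is as in Definition 2;*
- *otherwise, $h_y=h$ does not depend on $y$, and $\ell(h,y')\ge0$ for all $y'$.*

*Proof.* In the balanced case, choose $a,a',y$ with $\ell(a,y)>\ell(a',y)$. Let $h_y$ be a suitable multiple of $\delta_a-\delta_{a'}$, and let the other measures vanish.

Otherwise, let $E\subset\mathbb R^{\mathcal Y}$ be the span of the vectors $\ell(a,\cdot)-\ell(a',\cdot)$. Then $E^\perp$ contains no strictly positive vector. By Stiemke's theorem of the alternative, $E$ contains a nonzero nonnegative vector. This vector has the form $\ell(h,\cdot)$, with $h$ finitely supported and of mass zero. Take $\pi$ uniform and rescale $h$. ∎

Let $q=|A|\ge2$, and let $U$ be the uniform distribution on $A$.

### B.2 A Tail Comparison

A *threshold set* is a set $H=\{a\in A^s:F(a)<0\}$, where $F(a)=\sum_{i=1}^sF_i(a_i)$ for arbitrary functions $F_i:A\to\mathbb R$. In the next lemma, coordinates on which $\nu$ has the larger mean cost nothing, however many there are.

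**Lemma 2.** *Let $\nu=\bigotimes_i\nu_i$ be a product distribution with $\nu(H)>0$. Let $I=\{i:\langle\nu_i,F_i\rangle<\langle U,F_i\rangle\}$ and $X=\sum_{i\in I}\|\nu_i-U\|_1^2$. Then, with $C_q=128q^4$,*
$$\log\frac1{U^s(H)}\le C_q\Big(1+X+\log\frac1{\nu(H)}\Big).$$

*Proof.* Put $R=\log(1/\nu(H))$ and $\nu'=\nu(\cdot\mid H)$. Since $\nu$ is a product, the marginals of $\nu'$ satisfy $\sum_i\mathrm{KL}(\nu_i'\|\nu_i)\le\mathrm{KL}(\nu'\|\nu)=R$. Pinsker's inequality gives $\sum_i\|\nu_i'-\nu_i\|_1^2\le2R$.

Set $d_i=\nu_i'-U$ for $i\in I$, and $d_i=\nu_i'-\nu_i$ otherwise. Then
$$\sum_i\|d_i\|_1^2\le4R+2X,\qquad\langle U+d_i,F_i\rangle\le\langle\nu_i',F_i\rangle.$$
If $\|d_i\|_1\le1/(2q)$, let $\nu_i''=U+d_i$, a distribution whose masses are all at least $1/(2q)$. Otherwise, let $\nu_i''$ be a point mass at a minimizer of $F_i$. The divergence $\mathrm{KL}(\nu_i''\|U)$ is at most $q\|d_i\|_1^2$ in the first case and equals $\log q$ in the second. In both cases it is at most $4q^3\|d_i\|_1^2$. The product $\nu''=\bigotimes_i\nu''_i$ therefore satisfies
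$$\mathrm{KL}(\nu''\|U^s)\le4q^3(4R+2X),\qquad\mathbb E_{\nu''}F\le\mathbb E_{\nu'}F<0.\tag{7}$$

We claim that $\nu''(H)\ge1/(8q)$. Under $\nu''$, put $Y_i=F_i-\mathbb EF_i$ and $Y=\sum_iY_i$. The claim is clear if $Y\equiv0$, so suppose otherwise. The lower bound on the masses gives $Y_i^2\le2q\,\mathbb EY_i^2$ almost surely. Hence $\mathbb EY_i^4\le2q(\mathbb EY_i^2)^2$. By independence and $2q\ge3$, we get $\mathbb EY^4\le2q(\mathbb EY^2)^2$. Hölder's inequality, $\mathbb EY=0$ and the Cauchy–Schwarz inequality now give
$$\frac{\mathbb EY^2}{2q}\le\frac{(\mathbb EY^2)^3}{\mathbb EY^4}\le(\mathbb E|Y|)^2\le4\,\mathbb EY^2\,\Pr(Y<0).$$
This proves the claim, because $\{Y<0\}\subset H$ by (7).

Data processing gives $\nu''(H)\log(1/U^s(H))\le\mathrm{KL}(\nu''\|U^s)+\log2$. Combining this with (7) and the claim proves the lemma. ∎

### B.3 Hiding the Specialists

The construction takes as input a distribution $P$ with $T$ atoms, a number $\delta\in(0,1]$, and distributions $\nu_u(t,y)$ on $A$ for all atoms $u,t$ and labels $y$. There is one specialist for each atom $u$, and there are $K=\lfloor e^V/2\rfloor$ decoys.

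**Records.** A *record* lists an atom $t$, a label $y$, a prediction in $A$ for every decoy and every specialist, and a serial number in $\{1,\dots,\Lambda\}$. A random record with atom $t$ is drawn as follows. First draw $y\sim\pi$. Then draw, independently, the decoy predictions from $U$, the prediction of each specialist $u$ from $\nu_u(t,y)$, and a uniform serial number.

Give each of the finitely many possible records a *code*, and each specialist an *address*. All codes and addresses are independent and uniform in $(0,1)$. Decoy $j$ has address $1/j$, and every remaining $\theta\in[0,1]$ behaves like decoy 1.

**Tasks.** Fix a label $y^\circ$ and draw $t\sim P$. With probability $\delta$, task $t$ draws a random record with atom $t$ and emits the *coded* point $((t,\text{code}),y)$. Otherwise it emits $((t,0),y^\circ)$. Every dataset from this task has signature $t$.

**Model.** On an input $(t,\xi)$ where $\xi$ is the code of a record, $\theta$ predicts its entry in that record. On all other inputs it predicts $b(y^\circ)$. Training calls break ties in a fixed order, with decoys first.

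For each realization of the codes and addresses, Assumption 1 holds provided $T\le e^V/2$. All decoys have the same constant conditional risk $L_0$. On task $t$, specialist $u$ has conditional risk
$$L_0+\delta\sum_y\pi(y)\,\ell\big(\nu_u(t,y)-U,\,y\big).\tag{8}$$
Define its *exposure* $e_u(t)$ to be $0$ if $\ell(\nu_u(t,y),y')\ge\ell(U,y')$ for all $y,y'$. Otherwise, let $e_u(t)=\max_y\|\nu_u(t,y)-U\|_1^2\le4$.

**Lemma 3.** *There are $c_0,C_0>0$, depending only on $q,m,m'$, with the following property. Let $\zeta\in(0,1)$ and let $\Lambda$ be large enough. Suppose that $V\ge C_0\log(2NQT/\zeta)$ and that $\mathbb E_Pe_u\le c_0V/N$ for all $u$. Condition on the target signature and on the fresh point $(x,y)$ being coded. Then, for $Q$-call reductions:*

*(a) a proper reduction outputs a specialist's address with probability at most $\zeta$;*

*(b) any reduction has $\mathbb E\ell(\hat a,y)\ge\min_a\ell(a,\pi)-\zeta$.*

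*Probabilities include the choice of codes and addresses.*

*Proof.* Put $\bar m=m+m'$ and $c_0=1/(48\bar mC_q)$. We take $C_0$ large enough for each estimate below.

The data $S$, $D$ and the fresh point contain $n\le2N\bar m$ points. Draw a serial number for each of them, coded or not. If $\Lambda\ge4n^2/\zeta$, these numbers are distinct except with probability $\zeta/4$, and we condition on this event. Number the coded points $1,\dots,s$. Their records are distinct, so their codes are independent uniform variables, independent of the records.

*Step 1: a reference run.* Run the reduction, with the same data and random bits, on a modified model. This model has no specialists and recognizes only the $s$ observed codes. Let $\mathcal G$ consist of all the randomness except the specialists' entries, their addresses and the unobserved codes. The reference run is determined by $\mathcal G$. It does not use the fresh label $y$, which is independent of the rest of $\mathcal G$.

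The reference run involves finitely many inputs and parameters. Almost surely, none of them is an unobserved code or a specialist's address. So it satisfies (a) and (b) with $\zeta=0$. It remains to show that the real run differs from it with probability at most $3\zeta/4$.

In a training call of the reference run, the objective of a parameter with entries $a\in A^s$ is a constant plus
$$\sum_{i\le s}\sum_{y'}w_{iy'}\,\ell(a_i,y'),\qquad w_{iy'}\ge0.\tag{9}$$
Let $H$ be the set of $a\in A^s$ whose objective is strictly below that of every decoy. It is a threshold set, it is determined by $\mathcal G$, and it contains no decoy vector. By induction over the queries, the two runs agree almost surely unless some specialist's vector lies in one of these at most $Q$ sets.

*Step 2: the decoys meet every large threshold set.* This is a net argument of the kind used for random polytopes [18]. Threshold sets are traces of halfspaces of $\mathbb R^{qs}$ on $q^s$ points. By Sauer's lemma [12], there are at most $(q^s+1)^{qs+1}\le e^{2q^2n^2}$ of them. The decoy vectors are i.i.d. with law $U^s$. Hence, except with probability
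$$\exp\big(2q^2n^2-Ke^{-V/2}\big)\le\zeta/4,$$
every threshold set without a decoy vector has $U^s(H)<e^{-V/2}$.

*Step 3: total exposure is small.* Let $t_1,\dots,t_N$ be the signatures in $S$, and let $X_u$ be the sum of $e_u$ over the coded points. Then $X_u\le\bar m(4+\sum_je_u(t_j))$. Since $0\le e_u\le4$, we have $\mathbb E\exp(e_u/4)\le\exp(\mathbb Ee_u/2)$. Markov's inequality gives
$$\Pr\Big(\sum_je_u(t_j)\ge6c_0V\Big)\le e^{-c_0V}.$$
So, except with probability $Te^{-c_0V}\le\zeta/4$, every $u$ satisfies
$$1+X_u\le1+4\bar m+V/(8C_q)\le V/(4C_q).$$

*Step 4: no specialist wins.* The events of Steps 2 and 3 are determined by $\mathcal G$; assume that they hold. Given $\mathcal G$, the vector of specialist $u$ has a product law $\nu$, whose factor at a coded point with atom $t$ and label $y$ is $\nu_u(t,y)$. The weights in (9) are nonnegative, so points of zero exposure lie outside the set $I$ of Lemma 2. Thus $X\le X_u$.

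For each set $H$ of Step 1, Lemma 2 now gives $\nu(H)\le e^{-V/(4C_q)}$. A union bound over calls and specialists gives probability at most $QTe^{-V/(4C_q)}\le\zeta/4$. ∎

In each application below we bound the excess risk averaged over codes and addresses. Some fixed realization then attains the same lower bound.

### B.4 Proof of Theorem 1(b)

For each atom $u$, let $f_u\in\mathcal F$ attain $\omega_\ell(u)$. Choose a constant $\gamma\in(0,1]$ with $\gamma\max_y\|h_y\|_1\le\min\{1/q,\sqrt{c_0}\}$. Take $\delta=1$ and
$$\nu_u(t,y)=U-\gamma f_u(t)\,h_y.$$
These are probability distributions. By (8), specialist $u$ has conditional risk $L_0-\gamma f_u(t)$, so Assumption 2 holds.

We always have $e_u(t)\le c_0f_u(t)^2$. If $\ell$ is unbalanced, Lemma 1 also gives $e_u(t)=0$ whenever $f_u(t)\le0$. In both cases $\mathbb E_Pe_u\le c_0V/N$.

Apply Lemma 3(a) with $\zeta=1/2$. Given the target signature $t$, the output behaves like a decoy with probability at least $1/2$. Its risk then exceeds that of specialist $t$ by $\gamma\omega_\ell(t)$. The conditional excess risk of a proper output is never negative, so the excess risk is at least $\frac\gamma2\mathbb E_P\omega_\ell$. ∎

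### B.5 Proof of Theorem 2(b)

On the unit sphere of $\mathbb R^d$, the kernel (2) equals $e^{-2/\sigma^2}\exp(2\langle t,t'\rangle/\sigma^2)$. Its power series shows that $k-c(1+\langle t,t'\rangle)$ is positive semidefinite for some $c>0$. Hence the constant function and the $d$ coordinate functions have RKHS norm at most $C$ on the sphere. Consequently, if the signatures lie on this sphere and
$$L(\theta|D)=L_0+\varepsilon\big(b_\theta+\langle v_\theta,t(D)\rangle\big),\qquad|b_\theta|,\|v_\theta\|\le2,\tag{10}$$
then Assumption 3 holds with $\|G\|_{\mathrm{HS}}\le C\varepsilon\sqrt d$.

**Balanced losses.** We may assume $B\le\sqrt{N/V}$, since increasing $B$ further enlarges the class and leaves $R_\ell=1$. Let $P$ be uniform on $d=\lceil B\sqrt{N/V}\rceil\le2N$ orthonormal vectors. Take $\delta=1$, $\varepsilon=\gamma R_\ell$ for a small constant $\gamma$, and
$$\nu_u(t,y)=U-\varepsilon\langle u,t\rangle h_y.$$
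Then (10) holds with $\varepsilon\sqrt d\le\sqrt2\,\gamma B$, and $\mathbb E_Pe_u\le C\varepsilon^2/d\le C\gamma^2V/N$. For small $\gamma$, Assumption 3 and the exposure condition both hold.

Here $\mathcal E^*=L_0-\varepsilon$, while $\ell(a,\pi)=L_0$ for every $a$. Apply Lemma 3(b) with $\zeta=\varepsilon/2\ge cN^{-1/4}$. The excess risk is at least $\varepsilon/2$.

**Unbalanced losses.** Define the constants
$$\ell_*=\sum_y\pi(y)\ell(b(y),y),\qquad\Gamma_0=\min_a\ell(a,\pi)-\ell_*,\qquad\Gamma=\ell(U,\pi)-\ell_*.$$
Nontriviality and compactness give $0<\Gamma_0\le\Gamma\le1$. Let $\eta=\min\{1/2,\,1/(4q\|h\|_1)\}$.

Put $T=\lceil4N/(c_0V)\rceil$ and $d=\lceil4\eta^{-2}\log T\rceil\le C\log(N/V)$. Hoeffding's inequality for random sign vectors and a union bound give $T$ unit vectors in $\mathbb R^d$ with pairwise inner products in $[-\eta,\eta]$. Let $P$ be uniform on them, and set
$$s(u,t)=\Gamma\,\frac{\eta-\langle u,t\rangle}{1-\eta},\qquad\nu_u(t,y)=\begin{cases}U+s(u,t)\,h&t\ne u,\\ \text{the point mass at }b(y)&t=u.\end{cases}$$
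For $t\ne u$ we have $0\le s(u,t)\le4\eta$. So $\nu_u(t,y)$ is a distribution and $e_u(t)=0$. It follows that $\mathbb E_Pe_u\le4/T\le c_0V/N$.

Since $s(u,u)=-\Gamma$, formula (8) shows that specialist $u$ has conditional risk $L_0+\delta s(u,t)$ on every task, including its own. This has the form (10) with $\varepsilon=\delta$. Assumption 3 therefore holds for $\delta=\min\{1,cB/\sqrt d\}$.

On its own task, a specialist incurs the smallest possible loss at every point. Uncoded points thus contribute nonnegative excess risk. By Lemma 3(b) with $\zeta=\Gamma_0/2$, the excess risk given a coded point is at least $\Gamma_0/2$. The total is at least $\delta\Gamma_0/2\ge cR_\ell$. ∎

## C Proof of Theorem 3

If one-way functions exist, there is a digital signature scheme that is existentially unforgeable under chosen-message attack [19]. Using such schemes to make valid outputs hard to produce is a known device; see, for example, [20]. We call digital signatures *certificates*, to distinguish them from dataset signatures.

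Let $n$ be the security parameter and $p\in[2n,4n]$ a prime. Regard $i\in\{0,1\}^n$ as a polynomial of degree less than $n$ over $\mathbb F_p$. Let $t_i\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of its graph. These are unit vectors, and $0\le\langle t_i,t_j\rangle\le1/2$ for $i\ne j$.

Take $h$ from Lemma 1. It can be chosen rational, since it solves a rational linear feasibility problem. Fix a rational $\gamma\in(0,1]$ with $\gamma\|h\|_1\le1/q$.

**The model.** Inputs and meta-parameters are both triples consisting of a string in $\{0,1\}^n$, a verification key, and a certificate or a blank. A triple is *valid* if its certificate verifies for its string under its key. An input with string $i$ has feature $t_i$.

Suppose the input has string $i$ and the parameter has string $j$. If both are valid and have the same key, the prediction is drawn from
$$U+\gamma\big(\tfrac12-\langle t_i,t_j\rangle\big)h.$$
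Otherwise it is drawn from $U$. Let $\bot$ be an invalid parameter.

**Part (a).** At a point with label $y$, the loss of $\theta$ minus that of $\bot$ is the inner product of
$$e_{\mathrm{key}(\theta)}\otimes(\tfrac12,-t_j)\qquad\text{and}\qquad\gamma\,\ell(h,y)\,e_{\mathrm{key}(x)}\otimes(1,t_i).$$
Here the vectors $e_{\mathrm{key}}$ are orthonormal, and invalid triples are mapped to zero. Both vectors have bounded norm, so Assumption 1 holds with $V\le C$.

Consider a training call. Since $\ell(h,\cdot)\ge0$, a parameter can beat $\bot$ only if it is valid and shares its string and key with a valid validation input. Valid parameters with the same string and key have the same loss. An exact minimizer is therefore found by comparing $\bot$ with the validation inputs themselves.

**Part (b).** Generate a key pair. A task consists of a uniform string $i$ and a certificate for it. Its points have uniform labels and carry $i$ and the key. They carry the certificate with probability $\delta=\gamma'/n$, and a blank otherwise. The conditional risks have the form (10), with $\varepsilon=\delta$ and $d\le16n^2$. So Assumption 3 holds with $B=1$ for a small constant $\gamma'$.

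On task $i$, the optimal risk is $L_0-\delta\gamma/2$. Every parameter that lacks a valid certificate for $i$ under this key has risk at least $L_0$. An algorithm with excess risk at most $\delta\gamma/4$ must therefore output such a certificate with probability at least $1/2$.

A forger can simulate the algorithm's data using the signing oracle. With probability at least $1-m\delta-N2^{-n}$, the target training set contains only blanks and $i$ does not occur in $S$. In that case the forger never requests a certificate for $i$. Since $N$ is polynomial in $n$, it produces a forgery with probability at least $1/2-o(1)$, a contradiction. ∎
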